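\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Observability of a one-dimensional artificial advection-diffusion
problem by time averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Cornilleau and Guerrero: the
advection-diffusion equation on an interval with artificial boundary conditions
is null controllable from one endpoint in any positive time and, if the time is
large enough, the cost decays exponentially as the viscosity vanishes. We bound
one time average of the adjoint state from below by self-adjointness, and from
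above by its Taylor series at the observed endpoint. Neither a Carleman estimate
nor an analysis of eigenvalues is needed. For unit speed and an interval of
length $L$, the decay holds whenever $T>11L$.
\end{abstract}

\tableofcontents

\section*{Introduction}

\paragraph{The artificial advection-diffusion system}

Let $L,T,\eps>0$ and $\Omega:=(-L,0)$. To compute the solution of an
advection-diffusion equation on a truncated domain, Halpern \cite{H} proposed
boundary conditions which contain a time derivative. With a control $v$ at the
outflow endpoint, they lead to
\[
(S_v)\quad\left\{\begin{array}{ll}
u_t+u_x-\eps u_{xx}=0 & \text{in }(0,T)\times\Omega,\\
\eps(u_t+\partial_\nu u)=v & \text{on }(0,T)\times\{0\},\\
\eps(u_t+\partial_\nu u)+u=0 & \text{on }(0,T)\times\{-L\},\\
u(0)=u_0. &
\end{array}\right.
\]
The state space $X$ is the completion of $\cC^\infty(\overline\Omega)$ for the
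norm given by
\[
\|f\|_X^2:=\int_\Omega|f|^2+\eps|f(0)|^2+\eps|f(-L)|^2 .
\]
In other words, $X=L^2(\overline\Omega,\,dx+\eps\delta_0+\eps\delta_{-L})$.
Given $u_0\in X$, one looks for $v\in L^2(0,T)$ such that $u(T)=0$. The dual
question concerns the adjoint system
\[
(S')\quad\left\{\begin{array}{ll}
\varphi_t+\varphi_x+\eps\varphi_{xx}=0 & \text{in }(0,T)\times\Omega,\\
\eps(\varphi_t-\partial_\nu\varphi)-\varphi=0 & \text{on }(0,T)\times\{0\},\\
\varphi_t-\partial_\nu\varphi=0 & \text{on }(0,T)\times\{-L\},\\
\varphi(T)=\varphi_T, &
\end{array}\right.
\]
and the observability inequality
\begin{equation}\label{OI}
\|\varphi(0)\|_X\le C\,\|\varphi(\cdot,0)\|_{L^2(0,T)}
\qquad\forall\varphi_T\in X .
\end{equation}
We write $C_{obs}(\eps)$ for the best constant in \eqref{OI}, with the value
$+\infty$ if there is none.

Cornilleau and Guerrero \cite[Theorem 1]{CoG} proved that $C_{obs}(\eps)$ is
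finite, and exponentially small as $\eps\to0$ when $T/L$ is large. Their proof
combines a global Carleman inequality, regularity estimates which remove
$\varphi_t$ from the observation, and a weighted dissipation estimate. Their
sequel \cite{CoG2}, on a strip, also rests on a Carleman inequality. Other
dynamic boundary conditions have been treated by Carleman estimates in
\cite{MMS} and by the moment method in \cite{CIMO}. For the vanishing viscosity
limit with Dirichlet conditions, see \cite{CG,Li,KL}.

\paragraph{Main result}

We give an elementary proof of the whole of \cite[Theorem 1]{CoG}, with an
explicit condition on the time.

\begin{theorem}\label{main}
Let $L,T>0$.
\begin{itemize}
\item For every $\eps>0$, $C_{obs}(\eps)$ is finite, and each $u_0\in X$ admits
a control $v$ with
\[
\|v\|_{L^2(0,T)}\le C_{obs}(\eps)\|u_0\|_X
\]
for which the solution of $(S_v)$ vanishes at time $T$.
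\item If $T>11L$ and $0<k<(T-11L)/4$, there is $C=C(L,T,k)$ such that
\[
C_{obs}(\eps)\le Ce^{-k/\eps}\qquad\forall\eps\in(0,1).
\]
\end{itemize}
\end{theorem}

An exponential change of unknown turns $\varphi$ into a solution $z$ of a
self-adjoint heat equation. We then consider the single function
\[
m(x)=\int\rho(t)\,z(t,x)\,dt,
\]
where $\rho\ge0$ is a bump function. By self-adjointness, $\|m\|_X$ dominates
$(\int\rho)\|z(T)\|_X$. On the other hand, the equation converts space
derivatives of $m$ into time derivatives of $\rho$. It follows that $m$ is the
sum of its Taylor series at $x=0$, and that each coefficient is an integral of
the observation. The time derivative in the boundary condition only puts one
more derivative on $\rho$.

\begin{remark}
The ingredients have the following origins. Reducing to the heat equation, and
playing its observability cost against the decay $e^{-T/(4\eps)}$, is the
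strategy of Lissy \cite{Li} in the Dirichlet case. The closest argument to ours
is the transmutation method of Ervedoza and Zuazua \cite{EZ}. There, a time
average with a weight of the same form is the initial velocity of a wave; it is
bounded from above by the observability of that wave, and from below by an
eigenfunction expansion. We estimate the average directly, so that no wave
equation has to be introduced or observed. Power series in $x$ whose
coefficients are time derivatives go back to Holmgren and Tychonoff, and are the
basis of the flatness method \cite{MRR}. The derivatives of $\rho$ are estimated
as in the usual treatment of Tychonoff's example \cite[Chapter 7]{J}.
\end{remark}

Section 1 contains the change of unknown and the lower bound for $m$, and
Section 2 the upper bound. Theorem \ref{main} is deduced in Section 3. Beyond
calculus and Cauchy's inequalities, we only use the Riesz, Lax--Milgram and
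Hille--Yosida theorems.

\medskip
\noindent\textbf{Notations:} $\langle\cdot,\cdot\rangle$ is the scalar product
of the real space $X$. The normal derivative $\partial_\nu$ is $\partial_x$ at
$0$ and $-\partial_x$ at $-L$. A function of $H^1(\Omega)$, together with its two
boundary values, is regarded as an element of $X$.

\section{Well-posedness and symmetry of the systems}

\subsection{A self-adjoint problem}

Define an operator $\cB$ in $X$, with domain $H^2(\Omega)$, by
\[
\cB f:=-\eps f''\ \text{ in }\Omega,\qquad
\cB f:=\partial_\nu f+\frac{f}{4\eps}\ \text{ on }\partial\Omega .
\]

\begin{lemma}\label{sa}
The operator $\cB$ is self-adjoint, and $(e^{-t\cB})_{t\ge0}$ is a continuous
semigroup of self-adjoint contractions of $X$. If $z_0\in H^2(\Omega)$, then
$z(t):=e^{-t\cB}z_0$ belongs to $\cC^1([0,T],X)\cap\cC([0,T],H^2(\Omega))$ and
\begin{equation}\label{heat}
z_t=\eps z_{xx}\ \text{ in }\Omega,\qquad
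z_t+\partial_\nu z+\frac{z}{4\eps}=0\ \text{ on }\partial\Omega .
\end{equation}
\end{lemma}

\begin{proof}
For $f\in H^2(\Omega)$ and $g\in H^1(\Omega)$, an integration by parts gives
\[
\langle\cB f,g\rangle=b(f,g):=\eps\int_\Omega f'g'
+\frac14\big(f(0)g(0)+f(-L)g(-L)\big),
\]
so $\cB$ is symmetric and nonnegative. Given $F\in X$, the Lax--Milgram theorem
provides $f\in H^1(\Omega)$ with $\langle f,g\rangle+b(f,g)=\langle F,g\rangle$
for all $g\in H^1(\Omega)$. Taking $g$ compactly supported shows that
$f\in H^2(\Omega)$, and then $f+\cB f=F$ because $H^1(\Omega)$ is dense in $X$.
Thus $\cB$ is symmetric and maximal monotone. Such an operator is self-adjoint,
and the other assertions are the Hille--Yosida theorem
\cite[Proposition 7.6 and Theorem 7.4]{B}, the graph norm of $\cB$ being
equivalent to the $H^2$ norm.
\end{proof}

\subsection{Direct and adjoint problems}

Let $M$ be the multiplication by $e^{x/(2\eps)}$. It is a self-adjoint
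isomorphism of $X$ which maps $H^2(\Omega)$ onto itself. Hence the operators
\[
\cA:=-M\Big(\cB+\frac1{4\eps}\Big)M^{-1},\qquad
\cA^*=-M^{-1}\Big(\cB+\frac1{4\eps}\Big)M,
\]
with domain $H^2(\Omega)$, generate mutually adjoint semigroups. From
$M^{\pm1}\partial_xM^{\mp1}=\partial_x\mp\frac1{2\eps}$ we get
\[
\cA f=\begin{cases}
\eps f''-f'&\text{in }\Omega,\\ -f'&\text{at }0,\\ f'-f/\eps&\text{at }-L,
\end{cases}
\qquad
\cA^*f=\begin{cases}
\eps f''+f'&\text{in }\Omega,\\ -f'-f/\eps&\text{at }0,\\ f'&\text{at }-L.
\end{cases}
\]
So $(S')$ reads $\varphi_t+\cA^*\varphi=0$, and $(S_v)$ reads
$u_t=\cA u+\eps^{-1}v\,1_{\{0\}}$, where $1_{\{0\}}\in X$ is the indicator
function of the point $0$. As in \cite{CoG}, their solutions in $\cC([0,T],X)$
are given by the semigroups and Duhamel's formula:
\begin{gather}
\varphi(T-t)=e^{t\cA^*}\varphi_T=e^{-t/(4\eps)}M^{-1}z(t),
\qquad z(t):=e^{-t\cB}M\varphi_T,\label{change}\\
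u(t)=e^{t\cA}u_0+\frac1\eps\int_0^tv(s)\,e^{(t-s)\cA}1_{\{0\}}\,ds.\notag
\end{gather}
Since $\langle1_{\{0\}},f\rangle=\eps f(0)$, it follows that
\begin{equation}\label{dual}
\langle u(T),\varphi_T\rangle=\langle u_0,\varphi(0)\rangle
+\int_0^Tv(t)\varphi(t,0)\,dt .
\end{equation}

\subsection{Time averages and the final state}

\begin{lemma}\label{lower}
Let $z_0\in X$, $z(t)=e^{-t\cB}z_0$ and $0<\tau\le T$. For every nonnegative
$\rho\in L^1(0,\tau)$,
\[
\Big(\int_0^\tau\rho\Big)\|z(T)\|_X\le
\Big\|\int_0^\tau\rho(t)z(t)\,dt\Big\|_X .
\]
\end{lemma}

\begin{proof}
The operators $e^{-t\cB}$ are self-adjoint contractions, so for $0\le t\le T$
\[
\langle z(t),z(T)\rangle=\big\|z\big(\tfrac{t+T}2\big)\big\|_X^2
\ge\|z(T)\|_X^2 .
\]
Multiply by $\rho(t)$, integrate, and apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Time-average inequality in dimension 1}

Fix $\tau\in(0,T]$. From now on the weight function is
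\[
\rho(t):=\exp\Big(-\frac\beta t-\frac\beta{\tau-t}\Big)\quad(0<t<\tau),
\qquad\beta:=\frac{L^2}\eps .
\]
The aim of this section is the following estimate.

\begin{proposition}\label{upper}
Let $z_0\in X$, $z(t)=e^{-t\cB}z_0$ and $m:=\int_0^\tau\rho(t)z(t)\,dt$. Then
\[
\|m\|_X\le K_\eps\int_0^\tau|z(t,0)|\,dt,\qquad
K_\eps:=\sqrt{L+2\eps}\,\Big(6+\frac{24\eps}L+\frac L{2\eps}\Big).
\]
\end{proposition}

We first record what is needed about the weight.

\begin{lemma}\label{weight}
The function $\rho$ and all its derivatives tend to zero at $0$ and at $\tau$.
Moreover,
\[
|\rho^{(j)}|\le(j!)^2\Big(\frac{2\eps}{L^2}\Big)^j\quad(j\ge0),\qquad
\int_0^\tau\rho\ge\frac\tau3\exp\Big(-\frac{9L^2}{2\eps\tau}\Big).
\]
\end{lemma}

\begin{proof}
By symmetry, we may suppose $0<t\le\tau/2$. In the complex disc $|\zeta-t|<t$ we
have $|\zeta|^2<2t\operatorname{Re}\zeta$ and $\operatorname{Re}\zeta<\tau$, that
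is, $\operatorname{Re}\frac1\zeta>\frac1{2t}$ and
$\operatorname{Re}\frac1{\tau-\zeta}>0$. So $\rho$ is holomorphic in this disc
and bounded there by $e^{-\beta/(2t)}$. Cauchy's inequalities give
\[
|\rho^{(j)}(t)|\le j!\,t^{-j}e^{-\beta/(2t)} .
\]
The right-hand side tends to zero with $t$. It is at most $(j!)^2(2/\beta)^j$,
because $y^je^{-y}\le j!$ for $y>0$. Finally, $\rho\ge e^{-9\beta/(2\tau)}$ on
$[\tau/3,2\tau/3]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
Since $|f(0)|\le\eps^{-1/2}\|f\|_X$, both sides depend continuously on
$z_0\in X$. We may therefore take $z_0\in H^2(\Omega)$. Then \eqref{heat} holds
and $h:=z(\cdot,0)$ belongs to $\cC^1([0,T])$.

\begin{itemize}
\item \emph{Derivatives of $m$.} The functions
$m_j:=(-\eps)^{-j}\int_0^\tau\rho^{(j)}(t)z(t)\,dt$ belong to $H^2(\Omega)$. The
equation $z_{xx}=z_t/\eps$ and an integration by parts in time give
$m_j''=m_{j+1}$. Hence $m=m_0$ belongs to $\cC^\infty(\overline\Omega)$ and
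\begin{equation}\label{even}
m^{(2j)}(x)=(-\eps)^{-j}\int_0^\tau\rho^{(j)}(t)\,z(t,x)\,dt
\qquad(x\in\overline\Omega).
\end{equation}
We differentiate once more, use the boundary condition
$z_x(\cdot,0)=-h'-h/(4\eps)$, and integrate by parts again:
\begin{equation}\label{odd}
m^{(2j+1)}(0)=(-\eps)^{-j}\int_0^\tau
\Big(\rho^{(j+1)}(t)-\frac{\rho^{(j)}(t)}{4\eps}\Big)h(t)\,dt .
\end{equation}

\item \emph{Summation of the Taylor series.} We insert Lemma \ref{weight} in
\eqref{even} and \eqref{odd}. As
$(2j+1)!\ge(2\cdot4\cdots2j)^2=4^j(j!)^2$, this yields
\begin{align}
\frac{L^{2j}}{(2j)!}\,|m^{(2j)}(x)|
&\le\frac{2j+1}{2^j}\int_0^\tau|z(t,x)|\,dt,\label{even2}\\
\frac{L^{2j+1}}{(2j+1)!}\,|m^{(2j+1)}(0)|
&\le\frac1{2^j}\Big(\frac{2\eps}L(j+1)^2+\frac L{4\eps}\Big)
\int_0^\tau|h| .\label{odd2}
\end{align}
The function $z$ is bounded, so the right-hand side of \eqref{even2} tends to
zero uniformly in $x$ as $j\to\infty$. By the Taylor--Lagrange formula, $m$ is
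therefore the sum of its Taylor series at $0$ on all of $[-L,0]$. We now sum
\eqref{even2} at $x=0$ and \eqref{odd2} over $j\ge0$. Since
$\sum(2j+1)2^{-j}=6$ and $\sum(j+1)^22^{-j}=12$, we find
\[
\max_{\overline\Omega}|m|\le\sum_{n\ge0}\frac{L^n}{n!}|m^{(n)}(0)|
\le\Big(6+\frac{24\eps}L+\frac L{2\eps}\Big)\int_0^\tau|h| .
\]
\end{itemize}
It remains to note that $\|m\|_X\le\sqrt{L+2\eps}\,\max_{\overline\Omega}|m|$.
\end{proof}

\section{Observability and null control}

\subsection{Observability result}

Both parts of Theorem \ref{main} come from one bound.

\begin{proposition}\label{cost}
For all $L,T,\eps>0$ and all $\tau\in(0,T]$,
\begin{equation}\label{bound}
C_{obs}(\eps)\le\frac{3K_\eps}{\sqrt\tau}
\exp\bigg(\frac1{4\eps}\Big(2L+\tau+\frac{18L^2}\tau-T\Big)\bigg).
\end{equation}
\end{proposition}

\begin{proof}
Let $\varphi_T\in X$ and let $z$ be given by \eqref{change}. By Lemma
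\ref{lower}, Proposition \ref{upper} and the lower bound for $\int_0^\tau\rho$,
\[
\|z(T)\|_X\le\frac{3K_\eps}\tau\,e^{9L^2/(2\eps\tau)}\int_0^\tau|z(t,0)|\,dt .
\]
We return to $\varphi$ by \eqref{change}. The norm of $M^{-1}$ is
$e^{L/(2\eps)}$, and $z(t,0)=e^{t/(4\eps)}\varphi(T-t,0)$. Thus
\begin{gather*}
\|\varphi(0)\|_X\le e^{(2L-T)/(4\eps)}\|z(T)\|_X,\\
\int_0^\tau|z(t,0)|\,dt\le\sqrt\tau\,e^{\tau/(4\eps)}
\|\varphi(\cdot,0)\|_{L^2(0,T)} .
\end{gather*}
These three inequalities give \eqref{bound}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{itemize}
\item The choice $\tau=T$ in \eqref{bound} shows that $C_{obs}(\eps)$ is finite.
The control is obtained by the classical duality argument \cite{DR}. Given
$u_0\in X$, inequality \eqref{OI} shows that
\[
\varphi(\cdot,0)\longmapsto-\langle u_0,\varphi(0)\rangle
\]
is a well-defined linear form on the subspace
$\{\varphi(\cdot,0):\varphi_T\in X\}$ of $L^2(0,T)$, of norm at most
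$C_{obs}(\eps)\|u_0\|_X$. The Riesz theorem, applied in the closure of this
subspace, represents it by a function $v$ with
$\|v\|_{L^2(0,T)}\le C_{obs}(\eps)\|u_0\|_X$. For this control, \eqref{dual}
gives $\langle u(T),\varphi_T\rangle=0$ for all $\varphi_T\in X$, so $u(T)=0$.

\item If $T>11L$, the choice $\tau=3L$ gives
\[
C_{obs}(\eps)\le\sqrt{3/L}\;K_\eps\exp\Big(-\frac{T-11L}{4\eps}\Big).
\]
Since $\eps K_\eps$ is bounded on $(0,1)$, the right-hand side is at most
$C(L,T,k)e^{-k/\eps}$ on that interval, for each $k<(T-11L)/4$.\qed
\end{itemize}

\begin{remark}
Observation at the other endpoint \cite[Remark 1]{CoG} needs no further work.
The operator $\cB$ commutes with the reflection $x\mapsto-L-x$, so Proposition
\ref{upper} also holds with $z(t,-L)$ in place of $z(t,0)$. As
$z(t,-L)=e^{(t-2L)/(4\eps)}\varphi(T-t,-L)$, the observability constant at $-L$
satisfies \eqref{bound} without the term $2L$. It decays exponentially as
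$\eps\to0$ whenever $T>9L$.
\end{remark}

\section*{Conclusion and open problems}

The value $11L$ was chosen to keep the computations short and is not optimal.
The cost is known to blow up when $T<L$ \cite[Theorem 2]{CoG2}. For Dirichlet
conditions and a control at the outflow endpoint, Koike and Laheurte \cite{KL}
have recently found the exact threshold $(2+2\sqrt2)L$. It is natural to ask
whether $(S_v)$ has the same one.

Our proof is one-dimensional. On a strip, tangential derivatives of $z$ would
enter \eqref{even} and could not be moved onto $\rho$. For that case, in large
time and for small viscosity, we refer to \cite{CoG2}.

\end{document}
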